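\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=3cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\seq}[1]{\mathbf{#1}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{A Short Proof of the Drift Bound for Von Neumann Normalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbott and Calude bounded the distance between the uniform distribution and the von Neumann normalised output, conditioned on its length $m$, of a source of independent bits whose probabilities drift slowly and stay away from $0$ and $1$. We give a short, self-contained proof of their theorem, with the same constants, for every input length $n\ge 2m$. The main observation is that, in the log-odds variable, the worst-case distance is the mass of an interval under a density whose logarithm is no more concave than that of a Gaussian. This replaces all estimates of binomial coefficients, gives a stronger bound, and avoids an incorrect step in the original argument.
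\end{abstract}

\section{Introduction}

Von Neumann's procedure~\cite{vN} reads a string two bits at a time and keeps the first bit of each unequal pair. It removes the bias of independent, identically distributed bits exactly. The bias of a physical device, such as a quantum random number generator, changes over time, and then the output is only approximately uniform.

The main theorem of Abbott and Calude~\cite[Section 3.6]{AC} quantifies this approximation. The bits are independent, and their probabilities stay within $\beta$ of fixed values $p_0,p_1$ and change by at most $\delta$ at each step, where $\delta\le\beta<\min(p_0,p_1)$. These data determine a number $\alpha$, given in~\eqref{alpha} below. The theorem has two parts. First, the largest possible total variation distance between an output of length $m$ and the uniform distribution is that of $m$ independent bits with probability $(1+\alpha)/2$ of being $1$, and it is a difference of two incomplete beta functions. Secondly, for $m\ge2$ and $0\le\rho<1$, this distance is at most $\rho$ whenever
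\begin{equation}\label{target}
\alpha\le\rho\sqrt{\frac{2\pi(1-2/m)}{m+1}} .
\end{equation}
We prove the two parts as Theorems~\ref{exact} and~\ref{rho}.

The original proof has three laborious steps, and we replace each of them.
\begin{itemize}
\item The value of $\alpha$ is found in~\cite{AC} by Lagrange multipliers with six constraints. Here it comes from multiplying two non-negative numbers.
\item The worst source is identified in~\cite{AC} by a perturbation argument over a partition into five sets. Here we use that the probability of an event is affine in each bias. The same lines cover input lengths $n>2m$, for which \cite{AC} states the result without details.
\item Condition~\eqref{target} is derived in~\cite{AC} from a tangent-line bound and Stirling-type estimates of binomial coefficients. The tangent-line bound does not always hold (see the comment after Theorem~\ref{rho}). Here we compute one second derivative and compare with a Gaussian.
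\end{itemize}
The comparison also gives more: for $m\ge7$ the factor $1-2/m$ can be dropped.

General estimates for product distributions fall short of~\eqref{target}. For small $\alpha$ and large $m$, the Cauchy--Schwarz and Pinsker inequalities lose a factor $\sqrt{\pi/2}$, and the recent estimates in~\cite{Kon,Smi} are sharp only up to constants. The closest result we know is Renner's~\cite[Lemma 2.1]{Ren}, proved with Stirling's formula, which here gives the bound $\alpha\sqrt{(m+2/(1-\alpha))/(2\pi(1-\alpha))}$. Its leading constant is the right one, but the factor $(1-\alpha)^{-1/2}$ is too large to yield~\eqref{target} for fixed $\rho>0$ and large $m$.

Several of our ingredients are old. Conditioning on the positions of the unequal pairs is the usual explanation of von Neumann's procedure; see~\cite{Per}. The beta integral for a binomial tail is classical, and Adell and Jodr\'a~\cite{AJ} used it to express the distance between binomial distributions. It is compared with Gaussian integrals, in order to estimate tails, in~\cite{CP,ZS}. Lemma~\ref{gauss} is a standard kind of argument for relative log-concavity~\cite{Whi,Yu}, and also follows from the one-dimensional contraction theorem of Caffarelli~\cite{Caf}. Our contribution is to apply it in the log-odds variable, where it gives the required constant at once.

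The proof occupies Section~\ref{finite} and uses none of these results without proof. For completeness, Section~\ref{infinite} derives the invariance theorems of~\cite{AC} for infinite sequences by standard arguments.

\section{Notation}

Let $B=\{0,1\}$ and let $U_m$ be the uniform distribution on $B^m$. The \emph{pairs} of a string or sequence $x$ are $x_1x_2,\ x_3x_4,\dots$; an unpaired last bit is ignored. A pair is \emph{kept} if its bits differ, and $VN(x)$ lists the first bits of the kept pairs in order.

The total variation distance between distributions on a finite set is
\[
\Delta(P,Q)=\max_A\,\bigl(P(A)-Q(A)\bigr).
\]
The maximum is attained at $A=\{y\mid P(y)\ge Q(y)\}$.

We write $S_{m,u}(k)=\binom mk u^k(1-u)^{m-k}$ for the binomial distribution and $F(k;m,u)$ for its distribution function. The regularised incomplete beta function $I_u(a,b)$ is the integral over $[0,u]$ of the probability density on $[0,1]$ proportional to $t^{a-1}(1-t)^{b-1}$.

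\section{The finite case}\label{finite}

\subsection{Source and target probability spaces}

Fix $p_0,p_1$ with $p_0+p_1=1$, and reals $0\le\delta\le\beta<\min(p_0,p_1)$. A \emph{source} is a string $x=x_1\dots x_n$ of independent random bits such that
\[
\Pr(x_i=1)=p_1+\varepsilon_i,\qquad |\varepsilon_i|\le\beta,\qquad |\varepsilon_{i+1}-\varepsilon_i|\le\delta .
\]
For $1\le m\le n/2$, the target distribution $R_{n\to m}$ is the law of $VN(x)$ given that its length is $m$. These are the definitions of~\cite{AC}.

Put $\eta=\min(p_0,p_1)-\beta$, so that every $\Pr(x_i=1)$ lies in $[\eta,1-\eta]$, and let
\begin{equation}\label{alpha}
\alpha=\frac{\delta}{\delta+2\eta(1-\eta-\delta)}
=\frac{\delta}{2\left[p_0p_1-\beta(\beta-\delta)-|p_0-p_1|(\beta-\delta/2)\right]} .
\end{equation}
The second form, obtained by substituting for $\eta$, is the one used in~\cite{AC}. Both $\eta$ and $1-\eta-\delta$ are positive, so $0\le\alpha<1$.

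\subsection{Normalisation of a source with drifting bias}

We begin with a single pair.

\begin{Lemma}\label{pair}
Given that the $j$th pair is kept, its first bit is $1$ with probability $(1+c_j)/2$, where $|c_j|\le\alpha$. There is a source for which all the $c_j$ are equal and $|c_j|=\alpha$.
\end{Lemma}

\begin{proof}
Let $a\le b$ be the probabilities that the two bits are $1$, listed in increasing order, and let $d=b-a\le\delta$. The two unequal outcomes have probabilities $a(1-b)$ and $b(1-a)=a(1-b)+d$. Expanding $(a-\eta)(1-b-\eta)\ge0$ gives $a(1-b)\ge\eta(1-\eta-d)$. Hence
\[
|c_j|=\frac{d}{d+2a(1-b)}\le\frac{d}{d+2\eta(1-\eta-\delta)}\le\alpha .
\]
Equality holds throughout if the probability of a symbol $v$ with $p_v=\min(p_0,p_1)$ alternates between $\eta$ and $\eta+\delta$. All pairs then have the same law.
\end{proof}

We can now determine the worst case exactly. Put
\[
p=\frac{1+\alpha}{2},\qquad D=\Delta(S_{m,p},S_{m,1/2}).
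\]

\begin{Theorem}\label{exact}
Let $1\le m\le n/2$. Every source satisfies $\Delta(R_{n\to m},U_m)\le D$, and some source attains equality. If $\alpha>0$, then
\begin{align*}
D&=I_p(\ell,m-\ell+1)-I_{1/2}(\ell,m-\ell+1)\\
&=F(m-\ell;m,1-p)-F(m-\ell;m,1/2),
\end{align*}
where
\[
\lceil m/2\rceil\le\ell=\left\lceil\frac{-m\log(1-\alpha)}{\log(1+\alpha)-\log(1-\alpha)}\right\rceil\le\lceil mp\rceil .
\]
\end{Theorem}

\begin{proof}
For $c\in[-\alpha,\alpha]^m$ let $Q_c$ be the law of $m$ independent bits, the $i$th of which is $1$ with probability $(1+c_i)/2$. Write $Q$ for $Q_{(\alpha,\dots,\alpha)}$. The $Q$-probability of a string depends only on its number of ones, so $\Delta(Q,U_m)=D$.

Specifying which $m$ pairs are kept imposes a separate condition on each pair, and so preserves their independence. By Lemma~\ref{pair}, $R_{n\to m}$ is therefore an average of laws $Q_c$. For a fixed event $A$, the function $Q_c(A)$ is affine in each $c_i$, so it is largest at some vertex $c\in\{-\alpha,\alpha\}^m$. Complementing the bits with $c_i=-\alpha$ turns this $Q_c$ into $Q$ and preserves $U_m$. Thus
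\[
R_{n\to m}(A)-U_m(A)\le\Delta(Q_c,U_m)=D .
\]
For the extremal source of Lemma~\ref{pair}, $R_{n\to m}$ is $Q$ up to complementing all bits, so equality holds.

Now let $\alpha>0$. We have
\[
\log\frac{S_{m,p}(k)}{S_{m,1/2}(k)}=k\log(1+\alpha)+(m-k)\log(1-\alpha).
\]
The right-hand side increases with $k$, and $\ell$ is the least integer at which it is non-negative. It is negative at $k=m/2$, and non-negative at $k=mp$ by the convexity of $t\log t$. This gives the bounds on $\ell$, in particular $1\le\ell\le m$, and
\begin{equation}\label{tail}
D=T(p)-T(1/2),\qquad\text{where}\quad T(u)=\sum_{k\ge\ell}S_{m,u}(k)=F(m-\ell;m,1-u).
\end{equation}
The derivative of $S_{m,u}(k)$ in $u$ is $m\bigl(S_{m-1,u}(k-1)-S_{m-1,u}(k)\bigr)$, so the sum for $T'$ telescopes to
\begin{equation}\label{beta}
T'(u)=m\binom{m-1}{\ell-1}u^{\ell-1}(1-u)^{m-\ell}.
\end{equation}
Since $T(0)=0$ and $T(1)=1$, it follows that $T(u)=I_u(\ell,m-\ell+1)$.
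\end{proof}

If $\delta=0$ then $\alpha=D=0$, and we recover the ideal case.

\begin{Corollary}[von Neumann]\label{ideal}
For independent, identically distributed bits with $0<p_1<1$, we have $R_{n\to m}=U_m$ whenever $1\le m\le n/2$.
\end{Corollary}

\subsection{Distance from the uniform distribution}

By~\eqref{tail}, $D$ is the mass of an interval under the density $T'$. The next lemma bounds such a mass without any knowledge of the normalising constant of the density or the position of the interval.

\begin{Lemma}\label{gauss}
Let $N>0$ and let $g$ be a positive, twice differentiable probability density on $\mathbb R$ with $(\log g)''\ge-N$. Let $\varphi(s)=\sqrt{N/(2\pi)}\,e^{-Ns^2/2}$. Then every interval of length $2t$ has $g$-mass at most $\int_{-t}^t\varphi$.
\end{Lemma}

\begin{proof}
After translating $g$ we may take the interval to be $[-t,t]$. The function $g/\varphi$ is log-convex, hence convex. Its even part $h$ is then convex and even, so it is non-decreasing in $|s|$. The densities $g$ and $h\varphi$ give the same mass to symmetric sets. If $h(t)\le1$, then $h\varphi\le\varphi$ on $[-t,t]$ and we are done. Otherwise $h\varphi\ge\varphi$ outside $[-t,t]$, and we take complements.
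\end{proof}

The density $T'$ satisfies the hypothesis once it is written in terms of log-odds.

\begin{Theorem}\label{main}
Let $1\le m\le n/2$ and $\theta=\artanh\alpha$. For every source and every real $N\ge m+1$,
\begin{equation}\label{erf}
\Delta(R_{n\to m},U_m)\le D\le\sqrt{\frac N{2\pi}}\int_0^\theta e^{-Ns^2/8}\,ds .
\end{equation}
If moreover $N\ge8$, then $D\le\alpha\sqrt{N/(2\pi)}$.
\end{Theorem}

\begin{proof}
We may assume $\alpha>0$. Substitute
\[
u=\frac{1+\tanh s}{2}=\frac{e^s}{2\cosh s},\qquad \frac{du}{ds}=2u(1-u).
\]
By~\eqref{beta}, the probability density $T'$ becomes
\[
g(s)=C\,e^{(2\ell-m-1)s}\,(\cosh s)^{-(m+1)}
\]
for a constant $C>0$, and~\eqref{tail} becomes $D=\int_0^\theta g$. Whatever the value of $\ell$,
\[
(\log g)''(s)=-\frac{m+1}{\cosh^2s}\ge-N .
\]
Lemma~\ref{gauss} gives $D\le2\int_0^{\theta/2}\varphi$, which is~\eqref{erf}.

If $N\ge8$, the inequality $\cosh s\le e^{s^2/2}$ gives $e^{-Ns^2/8}\le e^{-s^2}\le1/\cosh^2s$. The integral in~\eqref{erf} is then at most $\tanh\theta=\alpha$.
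\end{proof}

The second part of the theorem of Abbott and Calude is a special case.

\begin{Theorem}\label{rho}
Let $2\le m\le n/2$ and $\rho\ge0$. If $\alpha\le\rho\sqrt{2\pi(1-2/m)/(m+1)}$, then every source satisfies $\Delta(R_{n\to m},U_m)\le\rho$.
\end{Theorem}

\begin{proof}
For $m=2$ the hypothesis forces $\alpha=0$. For $m\ge3$ apply Theorem~\ref{main} with $N=m(m+1)/(m-2)$. This exceeds $m+1$, and it exceeds $8$ because $m^2-7m+16>0$.
\end{proof}

\noindent{\bf Comment.} For small $\alpha>0$ we have $\ell=\lfloor m/2\rfloor+1$, so~\eqref{tail} and~\eqref{beta} give
\[
\lim_{\alpha\to0}\frac D\alpha=m2^{-m}\binom{m-1}{\lfloor m/2\rfloor}.
\]
This is asymptotic to $\sqrt{m/(2\pi)}$ as $m\to\infty$, so the constant $2\pi$ is best possible. The proof in~\cite{AC} bounds $D$ by $\alpha$ times this limit. However, for $m=4$ and small $\alpha>0$,
\[
D=\frac{12\alpha+6\alpha^2-4\alpha^3-3\alpha^4}{16}>\frac{3\alpha}4,
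\]
so that step fails. Theorem~\ref{rho} shows that the statement itself needs no correction.

\section{The infinite case}\label{infinite}

The results of this section are from~\cite{AC}, and we claim no novelty for the arguments. They depend on Section~\ref{finite} only through Corollary~\ref{ideal}.

Let $\mu_P$ be the law of an infinite sequence of independent bits, each equal to $1$ with probability $p_1\in(0,1)$, and let $\mu_L$ be the case $p_1=1/2$. A sequence is \emph{$\mu$-random} if it lies outside $\bigcap_tG_t$ whenever the sets $G_t$ are uniformly effectively open and $\mu(G_t)\le2^{-t}$. A sequence is \emph{Borel normal} if, for each $k$, every word of length $k$ has frequency $2^{-k}$ among its consecutive blocks of length $k$. It is classical that counting overlapping occurrences instead gives an equivalent definition~\cite{KN}.

\begin{Theorem}
\begin{enumerate}
\item[(a)] Under $\mu_P$, the output $VN(\seq x)$ is almost surely infinite and has law $\mu_L$.
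\item[(b)] If $p_1$ is computable and $\seq x$ is $\mu_P$-random, then $VN(\seq x)$ is infinite and $\mu_L$-random.
\item[(c)] If $\seq x$ is Borel normal, then $VN(\seq x)$ is infinite and Borel normal.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Pairs are kept independently with probability $2p_0p_1>0$, so almost surely infinitely many are kept. By Corollary~\ref{ideal}, $VN(x_1\dots x_n)$ begins with a given word of length $k$ with probability $2^{-k}\Pr(|VN(x_1\dots x_n)|\ge k)$. Let $n\to\infty$.

(b) For fixed $j$, the event that pairs $j+1,\dots,j+t$ are all discarded has measure $(1-2p_0p_1)^t$. A random $\seq x$ cannot lie in all these events, so $VN(\seq x)$ is infinite. Suppose that $VN(\seq x)\in\bigcap_tG_t$ for a test $(G_t)$ with respect to $\mu_L$. The set of sequences whose output begins with one of the words enumerated for $G_t$ is effectively open, uniformly in $t$. It contains $\seq x$, and by (a) its $\mu_P$-measure is at most $2^{-t}$. This contradicts the randomness of $\seq x$.

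(c) Fix a word $w$ of length $k\ge1$ and cut $\seq x$ into blocks of $2K$ bits. Each block is normalised separately and yields at most $K$ bits. By normality, averages over the blocks converge to expectations for a uniform $z\in B^{2K}$. The length $L$ of $VN(z)$ has mean $K/2$, so $VN(\seq x)$ is infinite. By Corollary~\ref{ideal}, the mean number of occurrences of $w$ in $VN(z)$ is $2^{-k}\,\mathbb E\max(L-k+1,0)$, which lies between $2^{-k}K/2-k$ and $2^{-k}K/2$. Fewer than $k$ further occurrences start in the output of a block and end beyond it. Hence every limit point of the overlapping frequency of $w$ in $VN(\seq x)$ is within $2k/K$ of $2^{-k}$. Let $K\to\infty$.
\end{proof}

\section{Conclusions}

For independent bits with bounded drift, the theorem of Abbott and Calude follows from three elementary facts: a kept pair has bias at most $\alpha$, a function affine in each variable is largest at a vertex, and $(\log\cosh)''\le1$. The resulting estimate~\eqref{erf} is always below $1$, and for $m\ge7$ it implies $\Delta(R_{n\to m},U_m)\le\alpha\sqrt{(m+1)/(2\pi)}$. Independence is used in reducing to product distributions, and the question raised in~\cite{AC} about sources with memory is not addressed here.

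\end{document}
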